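# Tracking a Changing Condorcet Winner at the Optimal Rate using Dueling Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by preference data that change over time and need not be transitive, we study the $K$-armed dueling bandit problem with an arbitrary sequence of preference matrices, fixed in advance. We assume only that each matrix has a Condorcet winner. When the winner switches an unknown number $S$ of times in $T$ rounds, the best known dynamic regret is $\tilde O(K\sqrt{ST})$, and it has been open whether the dependence on $K$ can be improved. We propose an elimination algorithm whose expected regret is $\tilde O(\sqrt{K(S+1)T})$. The same algorithm has regret $\tilde O((KV_T)^{1/3}T^{2/3}+\sqrt{KT})$ for an unknown total variation $V_T$. Both bounds match known lower bounds up to logarithmic factors.

## 1 Introduction

In the dueling bandit problem, a learner repeatedly picks two arms and sees which one wins a noisy comparison. The usual benchmark is the *Condorcet winner*, an arm that beats every other arm with probability at least $1/2$. In applications such as recommendation and language model evaluation, preferences change at times that the learner does not know. They may also contain cycles. Gharat, Karamchandani and Nair [1] examined seven model comparison datasets and found that the existence of a Condorcet winner was the only standard assumption satisfied by all of them.

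In this work, we ask how well a changing Condorcet winner can be tracked under this assumption alone, with no knowledge of the amount of change. Without transitivity, change is hard to detect. The arms being played may suddenly lose to a new opponent while the winner stays the same. The known remedy is to monitor all $K^2$ pairs, which costs a factor $\sqrt K$ in regret.

Our starting point is the idea behind the cost-aware identification algorithm of [1]. There, a Condorcet winner is certified by refuting each other arm separately, using whichever opponent does so most cheaply. That opponent need not be the winner, and correctness depends only on the winner's row of the matrix.

We use such refutations to certify a *change* of winner and to allocate comparisons. Each arm challenges a few random opponents, and an arm that refutes another earns an extra share of the comparisons. Since an arm is refuted only once, there are $O(K)$ shares in total. While many poor arms remain, the winner's share keeps doubling. The algorithm therefore never has to know which arm the winner is.

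**Related Literature:** Saha and Gupta [2] introduced dynamic regret for dueling bandits and found the minimax rates, using algorithms tuned with $S$ or $V_T$. Without tuning, their switching bound is $\tilde O(S\sqrt{KT})$. Kleine Buening and Saha [3] obtained $\tilde O(K\sqrt{ST})$ without tuning, and noted that the dependence on $K$ may not be tight. Suk and Agarwal [4] obtained the optimal dependence under strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). In [5, Question 2], they ask whether the rate $K\sqrt{ST}$ can be improved in the Condorcet problem, and whether other measures of non-stationarity can be learned. They give a partial answer under a general identifiability condition (GIC).

The table lists these rates for $S\ge1$, without logarithmic factors. Some of them also hold for finer counts than $S$.

| | Assumption | Needs $S$ or $V_T$ | Switches | Variation (leading term) |
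|---|---|---|---|---|
| [2] | Condorcet | yes | $\sqrt{KST}$ | $(KV_T)^{1/3}T^{2/3}$ |
| [3] | Condorcet | no | $K\sqrt{ST}$ | none |
| [4] | SST and STI | no | $\sqrt{KST}$ | $(KV_T)^{1/3}T^{2/3}$ |
| [5] | GIC | no | $S^{1/3}(KT)^{2/3}$ | $V_T^{1/4}K^{1/2}T^{3/4}$ |
| This paper | Condorcet | no | $\sqrt{KST}$ | $(KV_T)^{1/3}T^{2/3}$ |

For scalar rewards, Zhang [6] recently obtained near-optimal switching regret without tuning against an oblivious adversary. This does not carry over through the usual sparring reduction. Each sparring player faces an adaptive opponent, and against adaptive adversaries such a guarantee is impossible [7].

Several of our ingredients come from earlier work:

- Refuting each arm by its own best opponent also underlies [8, 9], and favouring an arm that has defeated many others appears in [10].
- Random exploration on many time scales, with restarts, comes from [11, 12]. Restarting when every arm is eliminated is used in [3, 12].
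- Our random intensities on dyadic intervals are close to the random learning rates of [6].
- One step of our proof is a sample compression argument in the manner of [13].

**Summary of contributions and paper outline:** In Section 2, we define the problem, recall the lower bounds, and introduce *calm* intervals, which cover both a fixed winner and slow drift. In Section 3, we present the algorithm and show that its regret is $\tilde O(\sum_P\sqrt{K|P|})$ for every partition of the horizon into calm intervals $P$. This answers the question of [3, 5]. The main technical step is a bound on the sum of *squares* of the regrets of the arms under test (Lemma 3). A second difficulty is that the arms doing the testing incur regret too. We handle it by testing them in turn, with geometrically decreasing budgets. All proofs are in Appendix A.

## 2 Problem Formulation

There are $K$ arms and $T$ rounds, with $2\le K\le T$. Before play, the environment fixes probabilities $p_t(i,j)=1-p_t(j,i)$ for all $t\in[T]$ and $i,j\in[K]$. In round $t$, the learner selects arms $i_t,j_t$, possibly equal. It observes that $i_t$ wins with probability $p_t(i_t,j_t)$, independently of the past.

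Write $d_t(i,j)=2p_t(i,j)-1$. We assume that each round has a Condorcet winner $a_t^*$, so that the *gaps* $g_t(i):=d_t(a_t^*,i)$ lie in $[0,1]$. The dynamic regret is
$$R_T=\frac14\sum_{t=1}^T\big(g_t(i_t)+g_t(j_t)\big).$$
The learner knows $K$ and $T$. It does not know
$$S=\sum_{t=2}^T\mathbb 1\{a_t^*\ne a_{t-1}^*\}\qquad\text{or}\qquad V_T=\sum_{t=2}^T\max_{i,j}|p_t(i,j)-p_{t-1}(i,j)|.$$

For $K\ge3$, Saha and Gupta [2, Section 5] prove worst-case lower bounds $\Omega(\sqrt{KST})$ and $\Omega((KV_T)^{1/3}T^{2/3})$ on $\mathbb E[R_T]$, in the range where these rates are at most of order $T$. Their instances have Condorcet winners, and the bounds hold even when $S$ or $V_T$ is known.

The following definition lets us treat both measures together.

**Definition 1.** Let $P$ be an interval of rounds and $\varepsilon_P=\sqrt{K/|P|}$. We call $P$ *calm* if at least one of the following holds:

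(a) some arm $a$ satisfies $d_t(a,i)\ge g_t(i)-\varepsilon_P$ for all $t\in P$ and all $i$;

(b) $d_t(a_s^*,i)\ge g_s(i)-\varepsilon_P$ for all $s,t\in P$ and all $i$.

An arm $b$ is a *near-winner* of $P$ if $d_t(b,i)\ge-\varepsilon_P$ for all $t\in P$ and all $i$.

An interval with a fixed winner satisfies (a), however the matrices vary. An interval with little drift satisfies (b), however often the winner switches. Subintervals of calm intervals are calm. The arm $a$ in (a) and the arms $a_s^*$ in (b) are near-winners.

For the analysis, fix any partition $\mathcal P$ of $[T]$ into calm intervals, called *phases*. For an interval $I$, let
$$\Phi(I)=\sum_{P\in\mathcal P}\sqrt{|P\cap I|}\ \ge\ \sqrt{|I|}.$$

## 3 Algorithm

In this section, we present the Recursive Audit and Elimination (RAE) algorithm. Its parameters are
$$H=\lceil2\log_2T\rceil+1,\qquad M=K(1+\lceil\log_2K\rceil),\qquad \eta=\frac1{12H^3},$$
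together with the set $\mathcal D$ of powers of two in $[1,M]$. Note that $H\ge3$, $|\mathcal D|\le H$, $2K\le M\le HK$ and $M\le T^2\le2^{H-1}$.

A *block* is an interval $\{j2^h+1,\dots,(j+1)2^h\}\subseteq[T]$. Blocks have at most $H$ different lengths. Every interval is the disjoint union of its maximal blocks, and at most two of these have any given length.

The algorithm maintains a tree of *panels*. A panel has a *window* (the interval during which it runs), a *rate* $q\in(0,1]$, and $M$ *slots*. A filled slot is called a *seat* and holds one arm. A panel starts with one seat for each arm, and later seats take the next unused slot. A seat is *live* from its creation until its arm is eliminated from that panel. Changes to seats take effect at the end of the round.

Every panel other than the root audits its parent by means of *tests*, defined in Section 3.1.

> **Algorithm 1: Recursive Audit and Elimination (RAE)**
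>
> **Input:** number of arms $K$; horizon $T$.
>
> For $t=1,\dots,T$:
> 1. If no epoch is running, start one by launching a root panel of rate $1$. Its window is the longest block that starts at $t$.
> 2. From the root downwards, launch all children due in round $t$ (Section 3.1).
> 3. Draw at most one test of the running panels, each with probability equal to its rate.
> 4. If a live test is drawn, duel its two arms and apply the elimination rule (Section 3.2). Otherwise, choose a live root seat uniformly and duel its arm with itself.
> 5. While the root has between $1$ and $K-1$ live seats, duplicate every live root seat.
> 6. If the root has no live seat or its window has ended, end the epoch and discard all panels.

### 3.1 Sampling Rule

**Tests.** Consider a non-root panel of rate $q$. Each of its seats owns, for every $k\in\mathcal D$, a set of $32Hk$ tests of *class* $k$. A test of class $k$ has rate
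$$u_k=\frac{q}{32H^2Mk}.$$
When the seat is created, each of its tests receives an independent, uniformly random *target* among the $M$ slots of the parent. The target never changes and may be a slot that is filled only later. A test is *live* when its owner and its target are both live seats. Small classes examine a few opponents closely, and large classes examine many opponents coarsely.

**Children.** The *turnover* of a panel is the number of seats created after its launch plus the number of seats that have died. It never exceeds $2M$. For $m\in\mathcal D$, a round is an *$m$-milestone* of the panel if $\lfloor\text{turnover}/m\rfloor$ increases at the end of that round.

A panel of rate $q\le1/T$ has no children. Any other panel launches up to two children for each block $Q$ in its window and each $m\in\mathcal D$.

- The **scout** has window $Q$. Let $s$ be the last $m$-milestone before $Q$, or the round preceding the panel's window if there is none. Put $n(Q,m)=\max Q-s$, which is at least $|Q|$. With a fresh $U$ uniform on $(0,1]$, the scout's rate is
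$$\eta^2q\,\frac mM\,\min\Big\{1,\frac{|Q|}{n(Q,m)\,U^2}\Big\}.$$
- The **follow-up** is launched after the first $m$-milestone in $Q$, if there is one and rounds of $Q$ remain. Its window is the rest of $Q$, and its rate is $\eta^2q\,m/M$.

A panel is thus audited more intensely when its seats have changed recently.

### 3.2 Elimination and Restart Rule

In each round, a test records $+1$ if it is played and its owner wins, $-1$ if it is played and its owner loses, and $0$ otherwise. A test of rate $u$ that has just been played *fires* if, for some $n$, its records over the last $n$ rounds sum to more than
$$\beta(u,n)=6\sqrt{Hun}+12H.$$
When a test fires, the target's arm is eliminated from the parent panel, and all seats of that arm in the parent die. The owner's arm receives one new seat in the owner's panel.

**Lemma 1.** *No panel needs more than $M$ slots. In any round, the running children of a panel of rate $q$ have total rate at most $q/2$, and the rates of all tests sum to at most $1$.*

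So the algorithm is well defined. From now on, statements about a panel are conditional on the history up to its launch, including its window and rate. Let $\delta=e^{-3H}$, which is at most $T^{-6}$.

**Lemma 2.** *For any panel, the following holds with probability at least $1-\delta$. For every interval $P$ containing the panel's first round, no near-winner of $P$ is eliminated from the panel during $P$.*

As in [1], this guarantee uses only the winner's row, so it does not matter which arm does the refuting. In particular, an empty root certifies that a phase has ended.

### 3.3 Regret Guarantee

Let $i_\sigma$ denote the arm in slot $\sigma$ of a panel. The *exposure* of $\sigma$ over an interval $J$ is
$$X_\sigma(J)=\sum_{t\in J}g_t(i_\sigma)\,\mathbb 1\{\sigma\text{ is live in round }t\}.$$
The next lemma states what one audit achieves.

**Lemma 3.** *There is an absolute constant $c_0\ge1$ such that the following holds with $\Gamma=c_0H^{9/2}$. If a non-root panel has rate $q$ and a calm window $I$, then with probability at least $1-3\delta$ the slots of its parent satisfy*
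$$\sum_{\sigma}X_\sigma(I)^2\le\Gamma^2M^2|I|/q.$$

The squares matter because they let a cheap audit catch regret that is concentrated on a few seats. Combining Lemma 3 with the schedule of children controls a panel over any window, calm or not.

**Lemma 4.** *The slots of any panel with rate $q$ and window $I$ satisfy*
$$\mathbb E\Big[\frac1M\sum_\sigma X_\sigma(I)\Big]=O\big(H^9\sqrt{K/q}\;\Phi(I)\big).$$

A seat is played with probability of order $q/M$ per round. The regret due to a panel $A$ is therefore governed by its *budget* $B_A=\sqrt{q_A}\,\Phi(I_A)$, where $q_A$ and $I_A$ are its rate and window. Budgets decrease down the tree.

**Lemma 5.** *The expected total budget of the children of a panel $A$ is at most $B_A/2$.*

These lemmas yield the main result.

**Theorem 1.** *There is an absolute constant $c$ such that, for every sequence of preference matrices with Condorcet winners and every partition $\mathcal P$ of $[T]$ into calm intervals, RAE satisfies*
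$$\mathbb E[R_T]\le c\,(\log T)^{11}\sum_{P\in\mathcal P}\sqrt{K|P|}.$$

**Corollary 1.** *Let $L_0,\dots,L_S$ be the lengths of the maximal intervals on which the winner is constant. Given only $K$ and $T$, RAE satisfies both*
$$\mathbb E[R_T]=\tilde O\Big(\sum_{i=0}^S\sqrt{KL_i}\Big)=\tilde O\big(\sqrt{K(S+1)T}\big)$$
*and*
$$\mathbb E[R_T]=\tilde O\big((KV_T)^{1/3}T^{2/3}+\sqrt{KT}\big).$$

Up to logarithmic factors, the first bound improves the guarantee $\tilde O(K\sum_i\sqrt{L_i})$ of [3] by a factor $\sqrt K$, and both bounds match the lower bounds of Section 2.

## 4 Conclusion

Up to logarithmic factors, a changing Condorcet winner can be tracked at the minimax rate with neither transitivity nor knowledge of the amount of change. This holds for both the number of switches and the total variation. The guarantee is in expectation and for preference sequences fixed in advance. We have not optimized the constants or the power of $\log T$, which is larger than the third power in [3]. The contribution is the rate, and a practical algorithm attaining it remains to be found.

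## Appendix A: Missing Proofs of Lemmas and Theorems

We write $\lesssim$ for inequality up to an absolute constant. For a nonnegative vector $x$ indexed by slots, $x_{(r)}$ is its $r$-th largest entry, and $x_{(r)}=0$ for $r>M$.

If an epoch ends because its root is empty, we imagine that its panels continue to the ends of their windows, with independent outcomes and without the self-duels of Step 4. The actual epoch is an initial part of this extended run. Lemmas 2–5 refer to the extended run. Since gaps are nonnegative, the extension can only increase exposures.

### A.1 Feasibility

*Proof of Lemma 1.* New seats go only to arms that have a live seat in the same panel, so elimination is permanent. Each firing in a non-root panel therefore eliminates a different arm from its parent. Hence the panel has at most $2K\le M$ seats.

In the root, every remaining arm has $2^j$ seats after $j$ duplications, and another duplication requires $2^j<K$. There are thus at most $\lceil\log_2K\rceil$ duplications, each adding fewer than $K$ seats. The total is at most $M$.

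A round lies in at most $H$ blocks, and $\sum_{m\in\mathcal D}m/M\le2$. So the running children have total rate at most $4H\eta^2q\le q/2$. It follows that the tree is finite and that the rates of all running non-root panels sum to at most $1$. The tests of one seat have total rate at most $q/M$, so those of one panel have total rate at most $q$. ∎

### A.2 Correctness Argument

Call a non-root panel of rate $q$ *regular* if it has the following two properties.

**(R1)** For every test and every interval $J\subseteq[T]$,
$$\Big|\sum_{t\in J}\big(W_t-u\,d_t(j,i)\,\mathbb 1\{\text{the test is live in round }t\}\big)\Big|\le\sqrt{18Hu|J|}+12H.$$
Here $u$ is the test's rate, $W_t$ is its record, and $j,i$ are the arms of its owner and target.

**(R2)** The tests aimed at any one slot of the parent have total rate at most $2q/M$.

For (R1), we use Freedman's inequality [14] in the following form. If martingale differences are bounded by $2$ in absolute value and their conditional variances sum to at most $v$, then their sum exceeds $\sqrt{2vx}+4x/3$ in absolute value with probability at most $2e^{-x}$.

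Take $v=u|J|$ and $x=9H$. Index tests by owner slot, class and number, so that there are at most $64HM^2\le2^{4H}$ indices. There are at most $2^{H-1}$ intervals. So (R1) fails with probability at most $2^{5H}e^{-9H}\le e^{-5H}$.

For (R2), the targets of a new seat are independent of the past. The number of class $k$ tests aimed at a given slot is therefore stochastically dominated by a $\mathrm{Binomial}(32HkM,1/M)$ variable. By the Chernoff bound, it exceeds $64Hk$ with probability at most $e^{-10H}$. Since $\sum_k64Hk\,u_k\le2q/M$, a union bound over classes and slots shows that (R2) fails with probability at most $e^{-5H}$.

A panel has at most $4TH$ children, and $8THe^{-5H}\le\delta$. Hence
$$\Pr(\text{some child of a given panel is not regular})\le\delta.\tag{1}$$

Every test has $uK\le1$. So for $n\le|P|$,
$$un\,\varepsilon_P\le\sqrt{un}.\tag{2}$$
We also have $\sqrt{un}+\sqrt{18Hun}+12H\le\beta(u,n)$ for all $n$.

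*Proof of Lemma 2.* By (1), we may assume that all children are regular. Consider a test whose target holds a near-winner of $P$, and an interval $J$ ending in $P$. The rounds of $J$ in which the test is live all lie in $P$. In each of them, $u\,d_t(j,i)\le u\varepsilon_P$. By (2), these terms sum to at most $\sqrt{u|J|}$. By (R1), the records over $J$ sum to at most $\beta(u,|J|)$, so the test does not fire during $P$. ∎

### A.3 Guarantee of a Single Audit

*Proof of Lemma 3.* Call the panel $C$ and its parent $A$. For a near-winner $b$ of $I$, an interval $Q\subseteq I$ and a slot $\sigma$ of $A$, define
$$X^b_\sigma(Q)=\sum_{t\in Q}\max\{d_t(b,i_\sigma),0\}\,\mathbb 1\{\sigma\text{ is live in round }t\}.$$
For $k\in\mathcal D$, let
$$\mathcal B(b,k,Q)=\big\{\sigma:\ X_\sigma^b(Q)>36\sqrt{H|Q|/u_k}\big\}.$$

**Step 1: the set $\mathcal B$ cannot avoid many targets.** Fix $b$, $k$, $Q$ and an integer $w\in[M]$. Let $\Lambda$ index the $N=32Hkw$ class $k$ tests of the first $w$ seats of arm $b$ in $C$. Draw their targets $Z_\lambda$ at the launch of $C$, whether or not these seats are ever created. Let $F^*\subseteq\Lambda$ be the set of those tests that fire by the end of $Q$. We bound the probability of the event
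$$|F^*|<2w,\qquad|\mathcal B(b,k,Q)|\ge\frac M{2k},\qquad Z_\lambda\notin\mathcal B(b,k,Q)\ \text{ for all }\lambda\in\Lambda\setminus F^*.\tag{3}$$

The set $\mathcal B$ depends on the targets, so we argue by compression. Generate all other randomness in advance and condition on it. This randomness consists of:

- an outcome for every pair of arms in every round;
- a separate seed for Step 3 of the algorithm in every round;
- a tape, read in a fixed order, for the variables $U$ and all other targets.

The test drawn in a round depends only on that round's seed and on the list of existing tests and their rates. This list is determined by the evolution of the seats. A test affects the seats only by firing, and the self-duels in Step 4 affect nothing.

For a fixed $F\subseteq\Lambda$, consider the modified run in which the tests in $\Lambda\setminus F$ are forbidden to fire. Let $\mathcal B_F$ be the set $\mathcal B(b,k,Q)$ in that run. By the previous paragraph, $\mathcal B_F$ is a function of $(Z_\lambda)_{\lambda\in F}$ alone, so it is independent of the other targets in $\Lambda$. If $F^*=F$, induction on the rounds shows that the true and modified runs have the same seats through the end of $Q$. In that case $\mathcal B(b,k,Q)=\mathcal B_F$.

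There are at most $N^{2w}$ sets $F$ with $|F|<2w$, and $N\le2^{4H}$. So (3) has probability at most
$$N^{2w}\Big(1-\frac1{2k}\Big)^{N-2w}\le e^{6Hw}e^{-15Hw}\le e^{-9H}.$$
There are at most $2^{4H}$ choices of $(b,k,Q,w)$, so (3) occurs for some choice with probability at most $\delta$.

For the rest of the proof, assume that (3) never occurs, that $C$ is regular, and that no near-winner of $I$ is eliminated from $C$. By Appendix A.2 and Lemma 2, all of this holds with probability at least $1-3\delta$.

**Step 2: a large $\mathcal B$ doubles the seats of $b$.** Suppose $|\mathcal B(b,k,Q)|\ge M/(2k)$. Let $w\ge1$ be the number of seats of $b$ in $C$ in the first round of $Q$. These seats are live throughout $Q$.

Take a class $k$ test of one of these seats whose target $\sigma$ lies in $\mathcal B(b,k,Q)$. Write $u=u_k$ and $X=X^b_\sigma(Q)$. The test is live on the interval $J$ of rounds of $Q$ in which $\sigma$ is live. Since $b$ is a near-winner, $d_t(b,i)\ge\max\{d_t(b,i),0\}-\varepsilon_I$. By (R1) and (2), the records over $J$ sum to at least $uX-\beta(u,|J|)$.

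From $36\sqrt{H|Q|/u}<X\le|Q|$ we get $u|Q|>H$, and hence
$$\beta(u,|J|)\le18\sqrt{Hu|Q|}<uX/2.$$
So the records over $J$ sum to more than $\beta(u,|J|)$. The test therefore fires in the last round of $J$ in which it is played.

The second and third conditions of (3) now hold, so the first must fail. That is, $|F^*|\ge2w$. Each firing gives $b$ a seat, so $b$ has at least $2w$ seats at the end of $Q$.

**Step 3: a square bound for one near-winner.** Fix $b$, an interval $Q\subseteq I$ and a rank $r\in[M]$. Put $r'=\lceil r/H\rceil$, and let $k$ be the largest power of two not exceeding $M/r'$. Then $r'\ge M/(2k)$ and $k\le HM/r$. Put $x=36\sqrt{H|Q|/u_k}\ge1$.

Scan $Q$ from the left and cut it into pieces. Close the current piece $Q'$ as soon as at least $r'$ slots have $X^b_\sigma(Q')>x$. By Step 2, each closed piece doubles the number of seats of $b$. Since $M\le2^{H-1}$, at most $H-1$ pieces are closed. So there are at most $H$ pieces, counting the remainder.

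One round adds at most $1$ to $X^b_\sigma$. Hence in every piece, at most $r'-1$ slots exceed $x+1$. As $H(r'-1)<r$, we obtain $X^b_{(r)}(Q)\le H(x+1)\le2Hx$. Substituting the values of $x$ and $u_k$ gives
$$X^b_{(r)}(Q)^2\lesssim\frac{H^6M^2|Q|}{q\,r}.$$
Summing over $r$,
$$\sum_\sigma X_\sigma^b(Q)^2\lesssim H^7M^2|Q|/q.\tag{4}$$

**Step 4: from near-winners to the true gaps.** Let $Q\subseteq I$ be a block, and let $\mathcal S_Q$ be the set of slots live throughout $Q$. Take $\sigma\in\mathcal S_Q$. Under condition (a) of Definition 1,
$$X_\sigma(Q)\le X^a_\sigma(Q)+\varepsilon_I|Q|.$$
Under condition (b), averaging over $t\in Q$ and summing over $s\in Q$ gives
$$X_\sigma(Q)\le\frac1{|Q|}\sum_{s\in Q}X_\sigma^{a_s^*}(Q)+\varepsilon_I|Q|.$$
We have $M(\varepsilon_I|Q|)^2\le MK|Q|\le M^2|Q|/q$. In either case, (4) and the triangle inequality for the Euclidean norm yield
$$\sum_{\sigma\in\mathcal S_Q}X_\sigma(Q)^2\lesssim H^7M^2|Q|/q.$$

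The rounds of $I$ in which a slot is live form an interval, which is a disjoint union of at most $2H$ blocks. The blocks in $I$ have total length at most $H|I|$. By the Cauchy–Schwarz inequality,
$$\sum_\sigma X_\sigma(I)^2\le2H\sum_{\text{blocks }Q\subseteq I}\ \sum_{\sigma\in\mathcal S_Q}X_\sigma(Q)^2\lesssim H^9M^2|I|/q.\qquad∎$$

### A.4 Exposure of a Panel

*Proof of Lemma 4.* If $q\le1/T$, the average exposure is at most $|I|\le\sqrt{|I|/q}$, and we are done. Assume $q>1/T$, and put
$$G=\Gamma\eta^{-1}\sqrt{M/q},\qquad\text{so that}\qquad1\le G\lesssim H^8\sqrt{K/q}.$$

Split each nonempty $P\cap I$, for $P\in\mathcal P$, into its maximal blocks. This partitions $I$ into consecutive calm blocks $Q_1,Q_2,\dots$ with $\sum_j\sqrt{|Q_j|}\le7\Phi(I)$.

As $m$ runs over $\mathcal D$, the ranges of ranks $[4m-3,\,8m-4]$ cover $[M]$. So for each of these blocks $Q$,
$$\frac1M\sum_\sigma X_\sigma(Q)\le4\sum_{m\in\mathcal D}\frac mMX_{(4m-3)}(Q).\tag{5}$$

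Fix $Q$ and $m$, and write $n=n(Q,m)$. Let $E_Q$ be the event that $Q$ contains an $m$-milestone. Let $Q^-$ be the part of $Q$ up to and including the first such milestone, with $Q^-=Q$ if there is none. Let $Q^+=Q\setminus Q^-$. Then
$$X_{(4m-3)}(Q)\le X_{(3m-2)}(Q^-)+X_{(m)}(Q^+).\tag{6}$$

For a child of rate $q'$ with calm window $J$, Lemma 3 gives
$$X_{(m)}(J)\le\Gamma M\sqrt{|J|/(mq')},$$
except with probability $3\delta\le1/T$. We apply this to each of the two children attached to $(Q,m)$.

**After the milestone.** If $Q^+$ is nonempty, it is the window of the follow-up. Therefore
$$\mathbb E\Big[\frac mMX_{(m)}(Q^+)\Big]\le G\sqrt{|Q|}+1\le2G\sqrt{|Q|}.\tag{7}$$

**Before the milestone.** Condition on the history just before the scout's variable $U$ is drawn. This history determines $n$ and the seats that are live in the first round of $Q$. Except with probability $1/T$, the scout ensures
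$$\frac mMX_{(m)}(Q)\le G\max\{\sqrt{|Q|},\,U\sqrt n\}\le G\sqrt n.\tag{8}$$

Define $y_\sigma(J)=\sum_{t\in J}g_t(i_\sigma)$ if $\sigma$ is live in the first round of $Q$, and $y_\sigma(J)=0$ otherwise. Put
$$z=\frac mM\,y_{(2m-1)}(Q).$$
Because the preferences are fixed in advance, $z$ is determined by the conditioning.

Before the last round of $Q^-$, the turnover grows by less than $m$ within $Q$. So the vectors $X(Q^-)$ and $y(Q^-)$ differ in at most $m-1$ coordinates, and
$$X_{(3m-2)}(Q^-)\le y_{(2m-1)}(Q^-)\le X_{(m)}(Q^-).\tag{9}$$

Let $\xi=\frac mMX_{(3m-2)}(Q^-)$. By (9), $\xi\le z$. When (8) holds, we also have $\xi\le z':=\min\{z,G\sqrt n\}$. Hence $\mathbb E[\xi]\le z'+1$.

Suppose $z>G\sqrt{|Q|}$. If $U<z'/(G\sqrt n)$ and (8) holds, then $\frac mMX_{(m)}(Q)<z$. By the second inequality in (9), this is impossible when $Q^-=Q$, so $E_Q$ occurs. Thus
$$\Pr(E_Q)\ge\frac{z'}{G\sqrt n}-\frac1T.$$
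Whether or not $z>G\sqrt{|Q|}$, it follows that $z'\le G\sqrt{|Q|}+G\sqrt n\Pr(E_Q)+G$. Removing the conditioning,
$$\mathbb E[\xi]\le3G\sqrt{|Q|}+G\,\mathbb E\big[\sqrt{n(Q,m)}\,\mathbb 1_{E_Q}\big].\tag{10}$$

**Summing over blocks.** Keep $m$ fixed. Let $j_1<j_2<\cdots$ be the indices $j$ for which $E_{Q_j}$ occurs, and put $j_0=1$. By the definition of $n$,
$$n(Q_{j_\ell},m)\le\sum_{j=j_{\ell-1}}^{j_\ell}|Q_j|.$$
Each $j$ lies in at most two of these ranges. Hence, on every sample path,
$$\sum_j\sqrt{n(Q_j,m)}\,\mathbb 1_{E_{Q_j}}\le2\sum_j\sqrt{|Q_j|}.$$
Together with (5), (6), (7) and (10), this bounds the expected average exposure by
$$4H\cdot7G\sum_j\sqrt{|Q_j|}\lesssim H^9\sqrt{K/q}\;\Phi(I).\qquad∎$$

### A.5 Budget of the Children

*Proof of Lemma 5.* Let $A$ have rate $q$ and window $I$. Fix a block length and $m\in\mathcal D$, and put $\rho=m/M$. All sums below are over the blocks $Q\subseteq I$ of this length.

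There are at most $2/\rho$ $m$-milestones. Cutting $I$ after each of them gives at most $3/\rho$ segments. If $t\in Q$ is the $j$-th round of its segment, then $n(Q,m)\ge j$. Therefore
$$\sum_Q\frac{|Q|}{\sqrt{n(Q,m)}}\le2\sum_{\text{segments }J}\sqrt{|J|}\le4\sqrt{|I|/\rho}.\tag{11}$$

First consider blocks that lie inside one phase, for which $\Phi(Q)=\sqrt{|Q|}$. For $\alpha\in[T^{-1/2},1]$,
$$\mathbb E\min\{1,\alpha/U\}=\alpha\big(1+\ln(1/\alpha)\big)\le H\alpha.$$
Apply this with $\alpha=\sqrt{|Q|/n(Q,m)}$, which is determined before $U$ is drawn. By (11), the scouts of these blocks have expected total budget at most $4H\eta\sqrt{q|I|}$.

There are at most $2/\rho$ follow-ups of these blocks, and their windows are disjoint. By the Cauchy–Schwarz inequality, their total budget is at most $\eta\sqrt{q\rho}\,\sqrt{2|I|/\rho}\le2\eta\sqrt{q|I|}$.

Next consider blocks that meet more than one phase. Each phase meets at most two of them, so their values $\Phi(Q)$ sum to at most $2\Phi(I)$. Their scouts and follow-ups have total budget at most $4\eta\sqrt q\,\Phi(I)$.

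The three contributions add up to at most $(4H+6)\eta B_A\le6H\eta B_A$. There are at most $H^2$ choices of length and $m$, and $6H^3\eta=1/2$. ∎

### A.6 Dynamic Regret

*Proof of Theorem 1.* **One epoch.** Condition on the start of an epoch whose root has window $I_0$. We charge each arm played to the seat that holds it. In any round, a live seat of a panel $A$ is used:

- as an owner, with probability at most $q_A/M$;
- as a target, with probability at most $q_A/M$ if all children of $A$ are regular, by (R2) and Lemma 1;
- in a self-duel of Step 4, only if $A$ is the root, and then with probability at most $1/K\le H/M$.

By (1) and Lemma 1, the event that $A$ has an irregular child adds at most $\delta q_A|I_A|\le B_A$ to the expected charge. By Lemma 4, the expected charge to $A$, given its launch, is thus $O(H^{10}\sqrt K\,B_A)$.

The root has budget $\Phi(I_0)$. Applying Lemma 5 generation by generation shows that the expected total budget of all panels in the epoch is at most $2\Phi(I_0)$. So the epoch has expected regret $O(H^{10}\sqrt K\,\Phi(I_0))$. Summing over epochs,
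$$\mathbb E[R_T]\lesssim H^{10}\sqrt K\ \mathbb E\Big[\sum_{\text{root windows }I_0}\Phi(I_0)\Big].\tag{12}$$

**All epochs.** Every phase has a near-winner. By Lemma 2, with probability at least $1-T\delta$, no root becomes empty during the phase in which it was launched. Assume this, and fix a phase $P$.

All epochs that start in $P$, except possibly the last, run to the ends of their windows. If the first of them starts in round $t$, their windows are consecutive maximal blocks of $[t,T]$. So at most two root windows of each length lie inside $P$.

Root windows have distinct first rounds, so they are distinct blocks. Hence at most two of each length meet $P$ without lying inside it. Altogether $P$ meets at most $4H$ root windows, and
$$\sum_{I_0}\Phi(I_0)\le4H\sum_{P\in\mathcal P}\sqrt{|P|}.$$
On the complementary event the sum is at most $T^2$, and $T^3\delta\le1$. Substituting into (12) and using $H\lesssim\log T$ completes the proof. ∎

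*Proof of Corollary 1.* The intervals on which the winner is constant satisfy condition (a) of Definition 1. Theorem 1 and the Cauchy–Schwarz inequality give the first bound.

For the second, let $v_t=\max_{i,j}|p_t(i,j)-p_{t-1}(i,j)|$. Build a partition from left to right, extending the current interval $P$ by one round for as long as the result satisfies
$$2\sum_{t\in P,\ t>\min P}v_t\le\sqrt{K/|P|}.$$
Each resulting interval satisfies condition (b).

For every interval except the last, put $v_P=\sum_{t\in P}v_{t+1}$. Then $\sum_Pv_P\le V_T$. Since $P$ could not be extended, $2v_P>\sqrt{K/(2|P|)}$. Consequently
$$\sqrt{K|P|}=K^{1/3}|P|^{2/3}(K/|P|)^{1/6}\le\sqrt2\,(Kv_P)^{1/3}|P|^{2/3}.$$
By Hölder's inequality, these terms sum to at most $\sqrt2\,(KV_T)^{1/3}T^{2/3}$. The last interval contributes at most $\sqrt{KT}$. Theorem 1 now gives the second bound. ∎
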